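# Linear Programs Approximated by Coordinate-Wise Optimization: Exact Ratios for Multiway Cut and Max-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dlask and Werner proved that coordinate-wise optimization with the relative interior rule has no bad local optima on certain box-constrained duals of the two-label Potts problem and of Max-2SAT. We ask how bad the local optima of the same formulations become with more labels or longer clauses, and we determine the worst ratios exactly. For multiway cut with $K$ terminals, the ratio is $2-2/K$. One extra search direction per edge, along which the objective is constant, lowers it to an explicit number that increases with $K$ to $6/(\pi^2-6)\approx1.5505$. The same number is the exact ratio of arc consistency, and no blocks of bounded size improve it. Both results follow from one formula for Potts problems, in terms of the block size and the number of labels that a node may prefer. For weighted Max-SAT the ratio is unbounded, but simple box constraints reduce it to $4/3$, the integrality gap of the relaxation.

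## 1 Introduction

*Coordinate-wise optimization* improves a feasible point by exactly optimizing one variable, or one small block of variables, at a time. On a non-differentiable convex problem it can stop short of the optimum. It is nevertheless a standard way to compute bounds for MAP inference in graphical models, where it is known as *convergent message passing* [11, 18].

When a block has several optimizers, Werner and Průša [19] recommend choosing one from the relative interior of the set of optimizers. Formally, suppose that a convex function is minimized, or a concave function is maximized, on a polyhedron $X$. We are given a finite family of linear subspaces, called *blocks*, and we identify a set of variables with the subspace it spans. A point $x\in X$ is an *interior local optimum* if, for every block $I$, it lies in the relative interior of the set of optimizers on $X\cap(x+I)$.

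Call a direction $d$ *admissible* at $x$ if $x+\epsilon d$ is feasible and no worse than $x$ for all small $\epsilon>0$. At an interior local optimum, every $d$ that lies in a block satisfies

$$d \text{ is admissible}\iff -d\text{ is admissible}.\tag{1}$$

Earlier work has mainly asked when such points are globally optimal. For MAP inference, this holds with two labels [12] and fails with three [11]. The general question is related to constraint propagation in [6]. Dlask and Werner [7] found a class of linear programs in which every interior local optimum is global. It contains duals of Max-2SAT and of the two-label Potts problem. They reported good local optima also for longer clauses and more labels. They left open whether some interesting linear programs beyond the reach of max-flow are solved exactly, or at least within a constant factor.

In this paper, we ask what an interior local optimum of their formulations guarantees outside their class. Our main result is the exact worst-case ratio for the Potts problem as a function of three parameters. For multiway cut it gives a constant, which answers the approximate form of their question. It also measures how much their elimination of variables from the Potts dual costs, and leads to a simple update that recovers the loss. The same method of proof applies to Max-SAT. We know of no published guarantees of this kind for these problems. The worst-case bounds in [16] concern fixed points of ordinary max-product, which is a different algorithm.

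We do not improve the approximability of either problem. For multiway cut, isolating cuts give the ratio $2-2/K$ [5]. Rounding a *global* optimum of the LP relaxation gives $3/2-1/K$ [4], and later roundings achieve less than $1.3$ [15, 2]. Our subject is what can be certified without reaching a global optimum.

## 2 Formulations of the Potts Problem

An instance consists of a graph $(V,E)$, a label set $[K]=\{1,\dots,K\}$ with $K\ge2$, weights $w_{ij}>0$, and costs $c_i(k)\ge0$. We write $\mathrm{OPT}$ for the minimum of

$$C(x)=\sum_{i\in V}c_i(x_i)+\sum_{ij\in E}w_{ij}[\![x_i\ne x_j]\!]$$

over $x\in[K]^V$. The LP relaxation [4, 10] assigns a probability vector $\mu_i$ to each node, and its optimal value is

$$\mathrm{LP}=\min_\mu\ \sum_{i\in V}\langle c_i,\mu_i\rangle+\sum_{ij\in E}\frac{w_{ij}}2\|\mu_i-\mu_j\|_1 .\tag{2}$$

Its dual reads

$$\max\ L(\lambda)=\sum_{i\in V}\min_{k}c_i^\lambda(k)\quad\text{subject to}\quad |\lambda_{ij}(k)|\le \frac{w_{ij}}2,\tag{3}$$

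where $\lambda_{ji}=-\lambda_{ij}$ and $c^\lambda_i=c_i+\sum_{j:\,ij\in E}\lambda_{ij}$. For unit weights and up to signs, this is the formulation of [7, §4.4], which builds on [13]. Every feasible $\lambda$ satisfies $L(\lambda)\le\mathrm{LP}\le\mathrm{OPT}$.

We call $\lambda$ a *$b$-local optimum* if it is an interior local optimum with respect to all blocks that consist of at most $b$ variables of a single edge. The method of [7] has $b=1$.

The *width* of an instance is the maximum, over nodes $i$, of the number of labels $k$ with $c_i(k)<\max_l c_i(l)$. It is always at most $K-1$.

**Example 1.** In multiway cut, the $k$-th terminal has costs $M[\![l\ne k]\!]$ for $l\in[K]$, where $M$ exceeds the total edge weight. All other costs are zero, so the width is 1. The same holds in image restoration when a pixel pays a fixed penalty for changing its observed label.

**Example 2.** Let $K=3$ and take a star with unit weights and zero costs at the center $o$. The leaves are the three two-element sets $S\subset[3]$, with costs $2[\![k\notin S]\!]$. The width is 2 and $\mathrm{LP}=\mathrm{OPT}=1$.

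Set $\lambda_{So}(k)=-\frac12$ for all $S$ and $k$. No variable can be decreased, and increasing any one of them decreases $L$. Thus $\lambda$ is a 1-local optimum with $L(\lambda)=0$. It differs from the zero vector only by a constant on each edge. We return to this in §4.3.

## 3 Main Result

For $q,b\in[K-1]$, define

$$\sigma_s=\sum_{r=s}^{b}\frac1{r^2(r+1)},\qquad \rho=\rho(K,q,b)=\frac{1/q-1/K}{\sigma_q},\tag{4}$$

where an empty sum is zero and $\rho$ is defined only for $b\ge q$.

**Theorem 1.** *Consider instances with $K$ labels and width at most $q$.*

- *If $b\ge q$, every $b$-local optimum satisfies $\mathrm{OPT}\le\rho L(\lambda)$. Some instance has a $b$-local optimum with $\mathrm{OPT}=\mathrm{LP}=\rho L(\lambda)>0$.*
- *If $b<q$, some instance has a $b$-local optimum with $L(\lambda)=0<\mathrm{LP}$.*

Thus $\rho$ is the exact ratio both to the integer optimum and to the optimum of the relaxation.

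To prove the inequality, we construct a labeling from the sets of minimizing labels alone. Choose a uniformly random order of $[K]$. Independently, choose a threshold $\tau\in\{q,\dots,b\}$ with

$$\Pr[\tau\ge s]=\frac{\rho\,\sigma_s}{1/s-1/K}\qquad(q\le s\le b).\tag{5}$$

For a non-empty set $S\subseteq[K]$, let

$$\xi(S)=\begin{cases}\text{the first label of }S&\text{if }|S|\le\tau,\\ \text{the first label of }[K]&\text{if }|S|>\tau.\end{cases}\tag{6}$$

Taking the first element in a shared random order is min-wise sampling [3], which is also what the rounding of [10] does on uniform distributions. Sending all undecided nodes to one label is an idea from [5, 4], and tuning the distribution of thresholds appears in [9, 15]. The distribution (5) is chosen to match the slack that local optimality leaves on an edge.

**Theorem 2.** *Let $b\ge q$, let $\lambda$ be a $b$-local optimum of an instance of width at most $q$, and let $S_i=\operatorname{argmin}_k c_i^\lambda(k)$. Then the labeling $x_i=\xi(S_i)$ satisfies $\mathbb E\,C(x)\le\rho L(\lambda)$.*

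The matching examples withstand much larger blocks. A *forest block* is a set of variables whose edges form a forest and which has at most $b$ variables on each edge. When $b=K-1$, we allow all $K$ variables of each edge.

**Theorem 3.** *For all $q,b\in[K-1]$ and every integer $g\ge2$, there are an instance of width $q$, a feasible $\lambda$, and a number $Z>0$ such that*

- *the graph is simple, has unit weights, and has no cycle of length at most $g$;*
- *$L(\lambda)=Z\sigma_q$ and $\mathrm{LP}\ge Z(1/q-1/K)$;*
- *$\lambda$ is an interior local optimum with respect to every subspace of every forest block.*

*For $q=1$, the instance can be taken to be a multiway cut instance.*

Theorem 1 follows from these two theorems, which are proved in Appendices B and C.

## 4 Applications

### 4.1 Multiway Cut

For $q=1$, Theorem 1 gives the ratio $2-2/K$ for single coordinates. For $b=K-1$ it gives

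$$\rho_K=\frac{1-1/K}{\sum_{r=1}^{K-1}\frac1{r^2(r+1)}}.$$

The number $1/\rho_K$ is the mean of $1,\frac12,\dots,\frac1{K-1}$ with weights $\frac1{r(r+1)}$, so $\rho_K$ increases with $K$. Since $\frac1{r^2(r+1)}=\frac1{r^2}-\frac1{r(r+1)}$, we obtain

$$\lim_{K\to\infty}\rho_K=\frac{6}{\pi^2-6}\approx1.5505 .$$

| | $K=3$ | $K=4$ | $K=5$ | $K=8$ | $K\to\infty$ |
|---|---|---|---|---|---|
| $b=1$ | 1.333 | 1.500 | 1.600 | 1.750 | 2 |
| $b=2$ | 1.143 | 1.286 | 1.371 | 1.500 | 1.714 |
| $b=3$ | – | 1.227 | 1.309 | 1.432 | 1.636 |
| $b=K-1$ | 1.143 | 1.227 | 1.283 | 1.374 | 1.551 |

*Table 1. Worst-case ratios of $b$-local optima for multiway cut, rounded to three decimals.*

No blocks of bounded size achieve a ratio below $\rho_K$, even if they span several edges. Indeed, in Theorem 3 with $b=K-1$, any $g$ variables form a forest block.

These linear programs are unlikely to be solvable by max-flow. General linear programming reduces to the Potts relaxation [13], and a Potts instance becomes a multiway cut instance, up to an additive constant, when its costs are replaced by edges to terminals [1].

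For larger widths and $b=K-1$, we have $q\le\rho<2q$. The first inequality is shown in Appendix B. The second follows by summing $\frac1{r^2(r+1)}\ge\frac12\bigl(\frac1{r^2}-\frac1{(r+1)^2}\bigr)$. Every class of bounded width therefore has a constant ratio, whatever the number of labels.

### 4.2 Convergent Message Passing

The usual dual [18] has independent, unconstrained variables $\delta_{ij}$ and $\delta_{ji}$. It maximizes

$$D(\delta)=\sum_{i\in V}\min_k c_i^\delta(k)+\sum_{ij\in E}\min_{k,l}c^\delta_{ij}(k,l),$$

where $c^\delta_i=c_i+\sum_j\delta_{ij}$ and $c_{ij}^\delta(k,l)=w_{ij}[\![k\ne l]\!]-\delta_{ij}(k)-\delta_{ji}(l)$.

Call $\delta$ *arc consistent* if there are non-empty sets $S_i\subseteq\operatorname{argmin}c_i^\delta$ with the following property. For both orientations of each edge $ij$, every $k\in S_i$ has a partner $l\in S_j$ such that $(k,l)$ minimizes $c_{ij}^\delta$. Fixed points of max-sum diffusion are arc consistent [18], and its iterates converge to a fixed point [17].

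**Theorem 4.** *On instances of width at most $q$, every arc consistent $\delta$ satisfies $\mathrm{OPT}\le\rho(K,q,K-1)\,D(\delta)$, and the factor is attained. In particular, the exact ratio for multiway cut is $\rho_K<6/(\pi^2-6)$.*

The proof uses the same rounding and is given in Appendix D.

### 4.3 Centering

It was shown in [7, Appendix D] that a 1-local optimum of (3) need not be a local optimum of the usual dual. Theorems 1 and 4 quantify the difference. For multiway cut the ratio grows from $\rho_K$ to $2-2/K$, and for any larger width the guarantee disappears.

The loss is easy to recover. For each edge, add the one-dimensional block spanned by the direction $\mathbf 1$ that raises all $K$ variables $\lambda_{ij}(k)$ equally. The objective is constant along this direction, so the midpoint of the set of optimizers is given by

$$\lambda_{ij}(k)\leftarrow\lambda_{ij}(k)-\tfrac12\Bigl(\max_l\lambda_{ij}(l)+\min_l\lambda_{ij}(l)\Bigr)\qquad\text{for all }k.\tag{7}$$

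We call this update *centering*. It changes neither the bound nor the minimizing labels.

**Theorem 5.** *If $\lambda$ is an interior local optimum of (3) with respect to single coordinates and the centering directions, then $\delta=\lambda$ is arc consistent and $D(\delta)=L(\lambda)$. On instances of width at most $q$, the exact ratio of such points is $\rho(K,q,K-1)$.*

The proof is in Appendix D. Appendix A shows that cyclic midpoint updates achieve this guarantee in the limit, from any feasible starting point.

### 4.4 Weighted Max-SAT

Consider non-empty clauses $c$ with weights $w_c>0$, where no clause contains a variable twice. In this subsection, $\mathrm{OPT}$ is the maximum satisfiable weight. The value $\mathrm{LP}$ is the maximum of $\sum_c w_c\min\{1,z_c\}$ over fractional assignments, where $z_c$ is the sum of the values of the literals of $c$. The dual from [7, §4.1], without hard clauses, is

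$$\min_{\varphi\ge0}\ F(\varphi)=\sum_c\max\{w_c-\varphi_c,0\}+\sum_i\max\{P(x_i),P(\neg x_i)\},\tag{8}$$

where $P(\ell)=\sum_{c\ni\ell}\varphi_c$. Every feasible point satisfies $F(\varphi)\ge\mathrm{LP}\ge\mathrm{OPT}$. The blocks are single coordinates.

**Theorem 6.** *(a) If all clauses have length at most $n$, where $n\ge2$, then every interior local optimum of (8) satisfies $F(\varphi)\le\frac n2\mathrm{LP}$.*

*(b) Add the constraints $\varphi_c\le2^{1-|c|}w_c$ for all clauses with $|c|\ge3$. Then every interior local optimum satisfies $F(\varphi)\le\frac43\mathrm{OPT}$, for arbitrary clause lengths.*

*Both factors are attained.*

The added constraints can only worsen the global optimum. Yet they give every interior local optimum the worst-case guarantee that the global optimum of the original relaxation has [8]. The problem remains in the general form of [7] and is unchanged for Max-2SAT. The proof, in Appendix E, uses biased random assignments in the manner of [20, 8]. Yannakakis [20] obtains the biases from maximum flows, whereas here any interior local optimum supplies them.

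## 5 Concluding Remarks

We have determined exactly what interior local optima guarantee for two formulations just outside the class of [7]. In both cases, a change that cannot improve the global optimum improves the worst local one. For the Potts problem it is a direction of constant objective, and for Max-SAT it is a smaller feasible set.

Our ratios are worst cases over all interior local optima, and hence over all starting points. We have not shown that the points of Theorem 3 are reached from $\lambda=0$, and we give no bound on the number of updates. It is open whether a particular initialization and update order guarantee a ratio below $\rho_K$ for multiway cut.

## A Details on the Updates

As a function of one variable $z=\lambda_{ij}(k)$, the objective of (3) equals $\min\{z,z_1\}+\min\{-z,-z_2\}$ up to a constant. Here $z_1$ and $z_2$ depend continuously on the other variables. The set of optimizers is the projection onto $[-w_{ij}/2,w_{ij}/2]$ of the interval between $z_1$ and $z_2$. The update to its midpoint is therefore continuous in $\lambda$, and so is (7).

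**Proposition 7.** *On an instance of width at most $q$, apply all midpoint and centering updates in a fixed cyclic order, from any feasible point. Then $L$ converges to a value of at least $\mathrm{OPT}/\rho(K,q,K-1)$.*

*Proof.* Let $p$ be the continuous map that performs one cycle. The feasible set is compact and $L$ never decreases. So $L(p^n(\lambda))$ has a limit $L^*$, and $p^n(\lambda)$ has a limit point $\lambda^*$. By continuity, $L(p^n(\lambda^*))=L^*$ for all $n\ge0$.

By [19, Theorem 14 and §5], a sequence of relative-interior updates that visits every block infinitely often and never changes the objective reaches an interior local optimum. Hence $L^*$ is the value of such a point, and Theorem 5 applies. ∎

## B Proof of Theorem 2

For a function $a$ on labels, let $\bar a(S)$ be its mean over $S$. For non-empty sets $S,T$ of sizes $s\le t$, define

$$\gamma(S,T)=\gamma(T,S)=\begin{cases}|S\setminus T|/s&\text{if }S\not\subseteq T,\\ 1/s-1/t&\text{if }S\subseteq T\text{ and }s\le b,\\ 0&\text{if }S\subseteq T\text{ and }s>b.\end{cases}$$

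We compare both the cost of the labeling and the bound with

$$\Gamma=\sum_{i\in V}\bar c_i(S_i)+\sum_{ij\in E}w_{ij}\gamma(S_i,S_j).$$

### B.1 The Cost of the Labeling

The number $A_s=\sigma_s/(1/s-1/K)$ is the mean of the numbers $[\![r\le b]\!]/r$, for $r=s,\dots,K-1$, with weights $\frac1{r(r+1)}$. These numbers do not increase with $r$. Hence $A_s$ does not increase with $s$, and $A_q\le1/q$. Since $\rho=1/A_q$, formula (5) defines a probability distribution, and $\rho\ge q$.

**Lemma 8.** *For all non-empty $S,T$, we have $\Pr[\xi(S)\ne\xi(T)]\le\rho\,\gamma(S,T)$.*

*Proof.* Write $G_s=\Pr[\tau\ge s]$. First let $T=S\cup\{l\}$, where $l\notin S$ and $s=|S|$.

- If $\tau>s$, the labels differ exactly when $l$ is first in $T$.
- If $\tau=s$, they differ exactly when the first label of $[K]$ is outside $S$.
- If $\tau<s$, they agree.

The probability that they differ is therefore

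$$\frac{G_{s+1}}{s+1}+(G_s-G_{s+1})\Bigl(1-\frac sK\Bigr)=s\Bigl[G_s\Bigl(\frac1s-\frac1K\Bigr)-G_{s+1}\Bigl(\frac1{s+1}-\frac1K\Bigr)\Bigr].$$

For $q\le s\le b$, this equals $s\rho(\sigma_s-\sigma_{s+1})=\frac\rho{s(s+1)}$. For $s<q$, it equals $\frac1{s+1}\le\frac\rho{s(s+1)}$. For $s>b$, it is zero. Adding one element at a time gives

$$\Pr[\xi(S)\ne\xi(T)]\le\rho\Bigl(\frac1{|S|}-\frac1{|T|}\Bigr)\qquad\text{whenever }S\subseteq T,\tag{9}$$

and the probability is zero if also $|S|>b$. This settles nested sets.

Now let $s\le t$ and $p=|S\setminus T|\ge1$. Compare both sets with $S\cup T$. By (9), the probability is at most $\rho\bigl(\frac1s+\frac1t-\frac2{t+p}\bigr)$. If $p=1$, the bracket is at most $1/s$, because $\frac1t\le\frac2{t+1}$. If $p\ge2$, it is at most $2/s\le p/s$. ∎

**Lemma 9.** *For every node $i$ and non-empty $S$, we have $\mathbb E\,c_i(\xi(S))\le\rho\,\bar c_i(S)$.*

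*Proof.* Decompose $c_i$ by its level sets. It is a non-negative combination of the constant 1 and of functions $[\![k\notin R]\!]$ with $|R|\le q$. As $\rho\ge1$, it suffices to prove

$$\Pr[\xi(S)\notin R]\le\rho\,\frac{s-r}s,\qquad\text{where }s=|S|,\ r=|S\cap R|.$$

This is trivial for $r=0$. Otherwise $\xi(S\cap R)\in R$, because $r\le q\le\tau$. So (9) bounds the probability by $\rho(1/r-1/s)\le\rho(s-r)/s$. ∎

Together, the lemmas show that for *any* non-empty sets $S_i$, the labeling $x_i=\xi(S_i)$ satisfies

$$\mathbb E\,C(x)\le\rho\,\Gamma.\tag{10}$$

### B.2 The Value of the Bound

Whenever each $S_i$ is a non-empty set of minimizers of $c_i^\lambda$, averaging over these sets gives

$$L(\lambda)=\sum_{i\in V}\bar c_i(S_i)+\sum_{ij\in E}\bigl(\bar\lambda_{ij}(S_i)-\bar\lambda_{ij}(S_j)\bigr).\tag{11}$$

**Lemma 10.** *Let $\lambda$ be a $b$-local optimum and $ij$ an edge of weight $w$. Let $S$ and $T$ be the sets of all minimizers of $c_i^\lambda$ and $c_j^\lambda$.*

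1. *We have $\lambda_{ij}=w/2$ on $S\setminus T$ and $\lambda_{ij}=-w/2$ on $T\setminus S$.*
2. *If $S\subsetneq T$ and $|S|\le b$, then $\lambda_{ij}(k)=w/2$ for some $k\in S$.*

*Proof.* Moving $\lambda_{ij}$ in a direction $d\in\mathbb R^K$ changes $L$ at the rate $\min_S d-\max_T d$.

Let $k\in S\setminus T$. The rate is non-negative for the unit vector $e_k$ and equals $-1$ for $-e_k$. By (1), the direction $e_k$ must be infeasible, so $\lambda_{ij}(k)=w/2$. The claim for $T\setminus S$ is symmetric.

In the second case, the indicator vector $\mathbf 1_S$ lies in a block. Its rate is $0$, and the rate of $-\mathbf 1_S$ is $-1$. By (1), the direction $\mathbf 1_S$ is infeasible. ∎

Orient the edge so that $s=|S|\le t=|T|$, and put $\alpha=\lambda_{ij}+w/2$. Then $\alpha=w$ on $S\setminus T$, $\alpha=0$ on $T\setminus S$, and $\alpha\ge0$ on $S\cap T$. The term of this edge in (11) is

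$$\bar\alpha(S)-\bar\alpha(T)=w\,\frac{|S\setminus T|}s+\Bigl(\frac1s-\frac1t\Bigr)\sum_{k\in S\cap T}\alpha(k).\tag{12}$$

If $S\subsetneq T$ and $s\le b$, the last sum is at least $w$ by Lemma 10. In all cases, (12) is thus at least $w\gamma(S,T)$. Hence $L(\lambda)\ge\Gamma$, and (10) proves Theorem 2. ∎

## C Proof of Theorem 3

### C.1 The Instance

We first build a weighted multigraph. Put $m=\max\{q,b+1\}$. The nodes are the sets $S\subseteq[K]$ with $q\le|S|\le m$, together with $[K]$ if $m<K$. A node $S$ of size $q$ has costs $M[\![k\notin S]\!]$, for any fixed $M>1$. All other costs are zero. For $q=1$ and large $M$, this is a multiway cut instance. There are two kinds of edges.

- For $q\le s\le b$, every set $S$ of size $s$, every $l\notin S$ and every $k\in S$, there is an edge of *color* $k$ from $S$ to $S\cup\{l\}$. The edges with a given $s$ have equal weights, which sum to $1/s$.
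- If $m<K$, there is an *uncolored* edge from every set of size $m$ to $[K]$. These edges have equal weights, which sum to $1/m$.

To bound (2) from below, take any $\mu$, and let $y_s$ be the mean of $\mu_S(S)/s$ over the nodes of size $s$. Here $\mu_S(R)=\sum_{k\in R}\mu_S(k)$. On an edge from $S$ to $T$, we have $\frac12\|\mu_S-\mu_T\|_1\ge\mu_S(S)-\mu_T(S)$.

For a uniformly random colored edge with a given $s$, both endpoints are uniformly distributed, and given $T$ the set $S$ is a uniform $s$-subset of $T$. So these edges cost at least $y_s-y_{s+1}$ in total. Similarly, the uncolored edges cost at least $y_m-1/K$. If $m=K$, there are none and $y_m=1/K$. The nodes of size $q$ cost $M\binom Kq(1-qy_q)\ge1/q-y_q$. The sum telescopes, so

$$\mathrm{LP}\ge1/q-1/K.\tag{13}$$

On an edge of weight $w$ from $S$ to $T$, set

$$\lambda^\circ_{ST}=w\bigl(e_k-\tfrac12\mathbf 1\bigr)\ \text{ if it has color }k,\qquad \lambda^\circ_{ST}=-\tfrac w2\mathbf 1\ \text{ if it is uncolored}.$$

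We check that all labels of $S$ minimize $c_S^{\lambda^\circ}$. Up to a constant, $c^{\lambda^\circ}_S(k)$ equals $c_S(k)$, plus the weight of the edges of color $k$ leaving $S$, minus the weight of those entering $S$. Both weights vanish for $k\notin S$. For $k\in S$ and $s=|S|\le m$, they are

$$\frac{[\![s\le b]\!]}{s^2\binom Ks}\qquad\text{and}\qquad\frac1{s(s-1)\binom Ks},$$

except that the second is zero when $s=q$. For $s>q$, the second weight is larger than the first. For $s=q$, the first is smaller than $M$. Finally, if $m<K$, then $c_{[K]}^{\lambda^\circ}$ is constant. This proves the claim.

A colored edge of weight $w$ contributes $w\bigl(\frac1s-\frac1{s+1}\bigr)$ to (11), and an uncolored edge contributes zero. Therefore $L(\lambda^\circ)=\sigma_q$.

Now multiply all weights, costs and $\lambda^\circ$ by a common denominator $Z$ of the weights. Replace each edge of weight $w$ by $w$ internally disjoint paths of $g$ unit edges. Each new edge is oriented like the old one and carries $\lambda^\circ_{ST}/w$. The new nodes have zero costs, and $c_i^{\lambda^\circ}=0$ at them. Thus $L(\lambda^\circ)=Z\sigma_q$. By the triangle inequality and (13), $\mathrm{LP}\ge Z(1/q-1/K)$. Every cycle has length at least $2g$.

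For example, let $K=3$, $q=1$, $b=2$ and $Z=12$. Any two non-empty subsets of $[3]$ that differ in one element are then joined by two paths. The optimum is 8 and $L(\lambda^\circ)=7$.

### C.2 An Interior Local Optimum of the Same Value

Assign a set $S_i$ to every node. An original node keeps its own set, and an inner node of a path from $S$ to $T$ receives $T$. Only the first edge $ij$ of each path has different sets at its ends, namely $S_i\subsetneq S_j$. On these first edges, call the variables $\lambda_{ij}(k)$ with $k\in S_j$ *pinned*. In $\lambda^\circ$, a pinned variable is at its upper bound if $k$ is the color of the path, and at its lower bound otherwise.

Let $\Phi$ be the set of feasible $\lambda$ that agree with $\lambda^\circ$ on the pinned variables and satisfy $S_i\subseteq\operatorname{argmin}c_i^\lambda$ for all $i$. This is a polytope containing $\lambda^\circ$. By (11), $L$ is constant on it.

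**Lemma 11.** *Let $\lambda\in\Phi$ and let $d$ lie in a forest block. If $\lambda+d$ is feasible and $L(\lambda+d)\ge L(\lambda)$, then $\lambda+d\in\Phi$.*

*Proof.* We construct probability vectors $\mu_i$ with support exactly $S_i$ such that, for each variable $\lambda_{ij}(k)$ of the block,

$$\mu_i(k)-\mu_j(k)\ \begin{cases}>0&\text{if it is pinned at the upper bound},\\<0&\text{if it is pinned at the lower bound},\\=0&\text{if it is not pinned}.\end{cases}\tag{14}$$

Root each tree of the forest, counting untouched nodes as trees. Start with uniform distributions at the roots and proceed outwards. Across an edge with $S_i=S_j$, copy the vector.

On an edge with $S=S_i\subsetneq S_j=T$, let $k$ be its color. If it is uncolored, then $b<m=|S|<K$, and we choose $k\in S$ such that $\lambda_{ij}(k)$ is not in the block. Depending on which endpoint is reached first, set

$$\mu_j=\mu_i+\epsilon(\mathbf 1_T-|T|e_k)\qquad\text{or}\qquad\mu_i=e_k+\epsilon(\mathbf 1_S-|S|e_k).$$

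For small $\epsilon>0$, the new vector is a probability vector with the required support. Moreover, $\mu_i-\mu_j$ is positive at $k$, negative on $T\setminus\{k\}$, and zero outside $T$. This gives (14).

Since each $\mu_i$ is supported on minimizers of $c_i^\lambda$,

$$L(\lambda+d)\le\sum_i\langle c_i^{\lambda+d},\mu_i\rangle=L(\lambda)+\sum_{ij\in E}\sum_k d_{ij}(k)\bigl(\mu_i(k)-\mu_j(k)\bigr)\le L(\lambda).$$

The last inequality holds term by term, by feasibility and (14). By assumption, both inequalities are equalities. The first equality shows that all labels of $S_i$ still minimize. The second shows that $d$ vanishes on the pinned variables. ∎

Take $\lambda$ in the relative interior of $\Phi$, and let $I$ be a subspace of a forest block. By Lemma 11, the set of maximizers of $L$ on the feasible part of $\lambda+I$ is $\Phi\cap(\lambda+I)$. Its relative interior contains $\lambda$, because $\operatorname{ri}(\Phi\cap A)=A\cap\operatorname{ri}\Phi$ for every affine set $A$ that meets $\operatorname{ri}\Phi$ [14, Corollary 6.5.1]. This proves Theorem 3. ∎

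## D Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Put $b=K-1$ and take the sets $S_i$ from the definition of arc consistency. By (10), it suffices to show $D(\delta)\ge\Gamma$.

Fix an edge $ij$ of weight $w$, with $S=S_i$, $T=S_j$ and $|S|\le|T|$. Put $\alpha=\delta_{ij}+\min c_{ij}^\delta$ and $\beta=-\delta_{ji}$. As in (11), $D(\delta)$ equals $\sum_i\bar c_i(S_i)$ plus the sum over edges of $\bar\alpha(S)-\bar\beta(T)$. Also,

$$\alpha(k)-\beta(l)\le w[\![k\ne l]\!],$$

with equality for partners. Shift $\alpha$ and $\beta$ by a common constant so that $\min_T\beta=0$. Then $\alpha\le w$.

- If $k\in S\setminus T$ has partner $l$, then $\alpha(k)=\beta(l)+w\ge w$. So $\alpha(k)=w$.
- If $l\in T\setminus S$ has partner $k$, then $\beta(l)=\alpha(k)-w\le0$. So $\beta(l)=0$ and $\alpha(k)=w$.
- If $k\in S\cap T$, then $\alpha(k)=\beta(k)$. Otherwise $\alpha(k)<\beta(k)$, and $k$ is not its own partner on either side. The two arguments above would then give $\alpha(k)=w$ and $\beta(k)=0$, a contradiction.

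Thus $\alpha|_S$ and $\beta|_T$ form a single function on $S\cup T$ to which (12) applies. If $S\subsetneq T$, the second item shows that this function takes the value $w$ on $S$. The term of the edge is therefore at least $w\gamma(S,T)$.

For tightness, note that for any feasible $\lambda$ and $\delta=\lambda$,

$$c^\delta_{ij}(k,l)=w[\![k\ne l]\!]-\lambda_{ij}(k)+\lambda_{ij}(l)\ge0.\tag{15}$$

Equality holds if $k=l$, and also if $\lambda_{ij}(k)=w/2$ and $\lambda_{ij}(l)=-w/2$. In particular, $D(\delta)=L(\lambda)$.

Take $\delta=\lambda^\circ$ and the sets $S_i$ from Appendix C with $b=K-1$, so that all paths are colored. Common labels are their own partners. On the first edge of a path, the additional label has the color of the path as its partner. So $\delta$ is arc consistent and attains the ratio. ∎

*Proof of Theorem 5.* Let $S$ and $T$ be the sets of all minimizers at the ends of an edge $ij$. By (15), $D(\delta)=L(\lambda)$ and common labels are their own partners. By symmetry, it remains to find a partner for $l\in T\setminus S$.

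Lemma 10 gives $\lambda_{ij}(l)=-w/2$, so the direction $-\mathbf 1$ is infeasible. By (1), the direction $\mathbf 1$ is not admissible. Since $L$ is constant along it, it is infeasible, so $\lambda_{ij}(k)=w/2$ for some $k$.

By Lemma 10, $k\notin T\setminus S$. If $k$ were outside $S\cup T$, then $-e_k$ would be admissible and $e_k$ would not, contrary to (1). Hence $k\in S$, and it is a partner of $l$ by (15).

The upper bound on the ratio now follows from Theorem 4. The lower bound follows from Theorem 3 with $b=K-1$, because each centering direction lies in a forest block. ∎

## E Proof of Theorem 6

Let $u_c=2^{1-|c|}$ if clause $c$ has an added constraint, and $u_c=1$ otherwise. At an interior local optimum $\varphi$, call a literal $\ell$ *winning* if $P(\ell)>P(\neg\ell)$, and *tied* if $P(\ell)=P(\neg\ell)$. If $c$ has $t$ winning and $f$ tied literals, put

$$F_c=\max\{w_c-\varphi_c,0\}+\varphi_c\,(t+f/2).$$

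Then $F(\varphi)=\sum_cF_c$.

**Lemma 12.** *If $t\ge1$, then $F_c=w_c$. If $t=0$, then $F_c\le w_c\bigl(1+u_c(f/2-1)\bigr)$.*

*Proof.* Increasing $\varphi_c$ changes $F$ at the rate $t+f-[\![\varphi_c<w_c]\!]$. Decreasing it changes $F$ at the rate $[\![\varphi_c\le w_c]\!]-t$.

Let $t\ge1$. The claim is clear if $\varphi_c=0$. Otherwise decreasing is admissible, so by (1) increasing is too. This forces $t=1$, $f=0$ and $\varphi_c<w_c$, and hence $F_c=w_c$.

Let $t=0$. If $\varphi_c>w_c$, then $u_c=1$ and decreasing is admissible. By (1) we get $f=0$, so $F_c=0$, as required. Otherwise $\varphi_c\le u_cw_c$ and $F_c=w_c+\varphi_c(f/2-1)$. This proves the claim for $f\ge2$. For $f\le1$, decreasing is not admissible, while increasing would be admissible if $\varphi_c<u_cw_c$. So $\varphi_c=u_cw_c$, and the claim holds with equality. ∎

*Part (a).* Give winning literals the value 1 and tied literals the value $\frac12$. A clause with $t\ge1$ earns $w_c=F_c$ in the relaxation. A clause with $t=0$ earns $w_c\min\{1,f/2\}$, while $F_c\le w_cf/2$. Hence $F(\varphi)\le\frac n2\mathrm{LP}$.

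For tightness, take all $2^n$ clauses of length $n$ on $n$ variables, with $w_c=\varphi_c=1$. All literals are tied, so both rates are positive and $\varphi$ is an interior local optimum. Here $F(\varphi)=n2^{n-1}$ and $\mathrm{LP}=2^n$.

*Part (b).* Set the variables independently, making each winning literal true with probability $\frac34$ and each tied literal true with probability $\frac12$. We show that clause $c$ is satisfied with probability at least $\frac34F_c/w_c$. This is clear if $t\ge1$, so let $t=0$ and $n=|c|$. The probability is then $1-2^{-f}(3/4)^{n-f}$.

If $n\le2$, this is at least $1-2^{-f}\ge3f/8$, which suffices by Lemma 12.

If $n\ge3$, we need it to be at least $\frac34\bigl(1+2^{-n}(f-2)\bigr)$. Equivalently,

$$4(3/2)^{n-f}+3(f-2)\le2^n.$$

The left side is convex in $f$, so it suffices to check $f=n$ and $f=0$. For $f=n$, the inequality is $3n-2\le2^n$, which holds. For $f=0$, it reads $7.5\le8$ when $n=3$ and $14.25\le16$ when $n=4$. For $n\ge5$, it follows from $(4/3)^n>4$. Summing over the clauses gives $\mathrm{OPT}\ge\frac34F(\varphi)$.

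For tightness, take the four clauses of length 2 on two variables, with unit weights. Then $\mathrm{OPT}=3$, and $F(\varphi)\ge\mathrm{LP}=4$ at every feasible point. ∎
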